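# The Price of Symmetry in Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the symmetric quantum circuits of Castro-Silva, Gur and Strelchuk, who asked whether every unitary that commutes with a permutation group has a circuit respecting that group. We show that it does, exactly and for every group, and we characterize the cost. Up to a quasi-polynomial, the symmetric complexity of any unitary or Boolean function is its ordinary complexity plus the size of the smallest graph exhibiting its symmetry. The main construction draws identifiers in superposition, as in equivariant quantum graph circuits, and turns them into a reference frame that can be erased after use. It also shows that permutation-symmetric unitaries on $n$ qubits have worst-case cost $\Theta(n^3)$, and that the model is robust to adding symmetric gates of bounded arity. Finally, we prove an unconditional lower bound: dual-rail parity has ordinary circuits of linear size, but needs exponentially many gates under its own symmetry group.

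## 1. Introduction

Symmetry has become a common design principle for quantum algorithms, particularly in machine learning. When a problem is unaffected by relabelling its input, it is natural to ask the same of the circuit that solves it. Classically, this requirement is severe: uniform polynomial-size symmetric threshold circuits capture only fixed-point logic with counting (Anderson & Dawar, 2017), which misses problems solvable in polynomial time (Cai et al., 1992).

Castro-Silva et al. (2025) introduced the quantum version of this model and proved it universal for the full symmetric group. Their open problems (Section 1.5 of that work) include universality for arbitrary groups, the cost of a general permutation-symmetric unitary, robustness to the gate set, and circuit lower bounds.

Our aim is to answer these questions, starting from an idea in graph representation learning. Mernyei et al. (2022) showed that a circuit which treats all nodes alike can still give them distinct identifiers, by placing a few qubits per node in uniform superposition. There, the identifiers are distinct with high probability and are eventually measured. To implement a unitary, we must make them distinct with certainty, align them with the given group, and erase them at the end.

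Our contributions are as follows:

- We define *symmetric frames*, construct them from identifiers, and show that they symmetrize any circuit at an additive cost (Section 4).
- We prove exact universality for every permutation group, and characterize symmetric complexity up to a quasi-polynomial (Sections 5.1 and 5.2).
- We show that permutation-symmetric unitaries cost $\Theta(n^3)$ gates in the worst case, and that symmetric gates of bounded arity can be eliminated with nearly quadratic overhead (Sections 5.3 and 5.4).
- We prove an exponential size lower bound for an explicit function, with no restriction on depth, workspace or entanglement (Section 6).

Section 2 reviews earlier work, Section 3 recalls the model, and Section 7 discusses what remains open. The main text outlines each argument, and the appendices give the full proofs.

## 2. Related Work

The closest work is that of Castro-Silva et al. (2025). Besides universality for $S_n$, they give symmetric circuits with $O(n^{2.75})$ gates for preparing symmetric states, and with $O(n^{3.75})$ gates for the action of a unitary on the symmetric subspace alone. They also separate quantum from classical symmetric circuits using XOR-SAT. Castro-Silva et al. (2026) study entanglement lower bounds in this model, for circuits that decide properties of relational structures. We have not made a theorem-by-theorem comparison with the latter work. Our results concern gate counts, arbitrary groups and exact unitaries, and we claim no novelty for the special case of deciding relational properties with bounded error.

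Breaking symmetry at random has a long history. Random orders appear in descriptive complexity (Eickmeyer & Grohe, 2011), and random node features in graph neural networks (Sato et al., 2021; Abboud et al., 2021). Tani et al. (2012) showed that anonymous quantum networks can break symmetry without error, and Berry et al. (2018) prepare superpositions of permutations by sorting random strings. Using an auxiliary system to stand in for a missing reference frame is standard (Bartlett et al., 2007). In our setting, the symmetric circuit must build that system itself.

Every permutation group is induced by the automorphisms of some graph on a subset of its vertices (Bouwer, 1969), and Jaffke et al. (2020) study the complexity of such graphs. Classical symmetric lower bounds assign small *supports* to gates (Anderson & Dawar, 2017; Dawar & Wilsenach, 2022). We use supports as well, together with a theorem of Babai (2016). Our Lemma C.3 is modelled on the torsion bound for FI-modules of Church and Ellenberg (2017), but concerns nonabelian groups.

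## 3. Symmetric Quantum Circuits

Let $\Omega$ be a set of $n$ data wires. For $\sigma\in\mathrm{Sym}(\Omega)$, let $P_\sigma$ move the content of each wire $u$ to wire $\sigma(u)$. A *task* $T$ is either a unitary $U$ on these wires or a function $f:\{0,1\}^\Omega\to\{0,1\}$. Its *stabilizer* $\mathrm{Stab}(T)$ consists of the $\sigma$ with $P_\sigma U=UP_\sigma$, or with $f\circ P_\sigma=f$, respectively. The task is *$\Gamma$-symmetric* if $\Gamma\le\mathrm{Stab}(T)$.

A circuit acts on $\Omega$ and on workspace wires initialized to $|0\rangle$. Its gates are arbitrary single-qubit unitaries and *threshold gates*, which flip a target wire when at least $t$ wires of a control set hold $1$. Threshold gates include CNOT, Toffoli, and unbounded AND and OR. The gates are arranged in layers, the gates of each layer commute, and the *size* is the number of gates.

A circuit *implements* $U$ if it maps $|\psi\rangle|0\rangle$ to $(U|\psi\rangle)|0\rangle$ exactly, for every $|\psi\rangle$. It *computes* $f$ if, on every input $x$, measuring a designated workspace wire gives $f(x)$ with probability at least $2/3$.

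**Definition 1** (Castro-Silva et al., 2025). An *automorphism* of a circuit is a permutation of its wires that preserves $\Omega$, fixes the output wire if there is one, and maps each layer to itself. The circuit is *$\Gamma$-symmetric* if every $\gamma\in\Gamma$ extends to an automorphism.

We write $s_\Gamma(T)$ for the least size of a $\Gamma$-symmetric circuit for $T$, and $s(T)$ for the least size of any circuit for $T$. Every unitary decomposes exactly into CNOTs and single-qubit gates (Barenco et al., 1995). Hence $s(T)$ is finite, and a unitary on boundedly many qubits costs $O(1)$ gates.

In our constructions, a wire is *fixed* if none of the chosen automorphisms moves it. Any circuit can be run on fixed wires, one gate per layer, without harming symmetry.

## 4. Symmetric Frames

In this section, we explain how to carry the data to fixed wires and back. We first describe the required object, and then construct it for three classes of groups.

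### 4.1. Circuit Setup

**Definition 2.** A *frame* for $\Gamma\le\mathrm{Sym}(\Omega)$ is a circuit $F$ on workspace wires, with distinguished wires $a_{u,w}$ for $u,w\in\Omega$, such that:

1. For each $\gamma\in\Gamma$, some permutation of the wires preserves every layer and sends each $a_{u,w}$ to $a_{\gamma(u),w}$.
2. For every basis state occurring in $F|0\rangle$, there is $\sigma\in\Gamma$ such that $a_{u,w}=1$ precisely when $w=\sigma(u)$.

We prepare the frame, route the data to fixed wires according to $\sigma$, run an ordinary circuit, and route the data back. Each branch applies $P_\sigma^{-1}UP_\sigma=U$. The frame therefore ends unentangled from the data, and $F^{-1}$ erases it.

**Example 1.** The usual three CNOTs for SWAP treat the two qubits differently. A frame for $S_2$ superposes the two ways of assigning these roles. Both assignments yield SWAP, so the data keeps no record of the choice.

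**Theorem 1.** *If $\Gamma$ has a frame of size $t$, then every $\Gamma$-symmetric task satisfies $s_\Gamma(T)\le s(T)+2t+4n^2$.*

The proof is in Appendix A.1.

### 4.2. Classes of Frames

Distinct identifiers define an ordering, which is already a frame for the full symmetric group. For a smaller group, the ordering must be corrected so that it lies in the group. A graph can supply the information needed for this correction.

**Definition 3.** A *gadget* is a vertex-coloured directed graph $X$ whose vertex set contains $\Omega$ as a union of colour classes. Its *induced group* $\Gamma(X)$ consists of the restrictions to $\Omega$ of its automorphisms.

**Theorem 2.** *There are frames of the following sizes:*

- *(a) $O(m^2\log m+n^2)$, for $S_m$ acting coordinatewise on a disjoint union $\Omega$ of sets of the form $[m]^k$;*
- *(b) $O(|\Gamma|^2\log|\Gamma|+n^2)$, for any $\Gamma$;*
- *(c) $\exp((\log N)^{O(1)})$, for the group induced by any gadget with $N$ vertices.*

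Part (a) covers graphs and other relational structures, and part (b) covers translations of a periodic lattice with overhead $O(n^2\log n)$.

For part (c), we give identifiers to the vertices of the gadget and write the relabelled gadget on fixed wires. A classical algorithm then finds an isomorphism back to the original. Its composition with the relabelling is an automorphism, and so restricts to an element of the group. Appendix A.2 contains the details.

## 5. Expressivity and Complexity Results

### 5.1. Universality

Theorems 1 and 2(b) already show that every symmetric unitary has a symmetric circuit. A second construction gives a bound that does not depend on the group.

**Theorem 3.** *For every $\Gamma\le\mathrm{Sym}(\Omega)$, every $\Gamma$-symmetric unitary is implemented exactly by a $\Gamma$-symmetric circuit of size $O(8^n)$.*

Here we look up matrix entries symmetrically and amplify the resulting block encoding (Appendix B.1).

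### 5.2. Characterizing Symmetric Complexity

**Definition 4.** For a $\Gamma$-symmetric task $T$, let $g_\Gamma(T)$ be the least number of vertices of a gadget $X$ with $\Gamma\le\Gamma(X)\le\mathrm{Stab}(T)$.

This number depends on $T$ only through its stabilizer. Our main result says that it accounts for the price of symmetry.

**Theorem 4.** *There is a function $q(N)=\exp((\log N)^{O(1)})$ such that, for every $\Gamma$ and every $\Gamma$-symmetric task $T$, the number $g=g_\Gamma(T)$ is finite and*

$$\max\Big\{s(T),\ \frac{g-n-1}{2}\Big\}\ \le\ s_\Gamma(T)\ \le\ s(T)+q(g).$$

The upper bound comes from the frame of Theorem 2(c). For the lower bound, we observe that the wiring diagram of a symmetric circuit is itself a gadget (Appendix B.2).

**Corollary 4.1.** *A family of tasks has symmetric circuits of quasi-polynomial size if and only if it has both ordinary circuits and gadgets of quasi-polynomial size.*

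### 5.3. Permutation-Symmetric Unitaries

For $S_n$ acting on $n$ qubits, we determine the worst-case cost up to a constant factor.

**Theorem 5.** *Every $S_n$-symmetric unitary on $n$ qubits has an $S_n$-symmetric circuit of size $O(n^3)$. Almost every such unitary, in Haar measure, requires at least $\frac14\binom{n+3}{3}$ gates.*

The upper bound applies to the whole Hilbert space. It follows by running an exact Schur transform inside a frame, while the lower bound counts parameters (Appendix B.3).

### 5.4. Changing the Gate Set

Call a circuit *$k$-extended* if it may also use any gate on at most $k$ qubits that commutes with all permutations of those qubits. Such a gate is specified by a matrix and an unordered set of wires. Decomposing these gates separately does not suffice, because the pieces of two overlapping gates need not commute.

**Theorem 6.** *Fix $k$. Every $k$-extended $\Gamma$-symmetric circuit of size $s\ge2$ is simulated exactly by a standard $\Gamma$-symmetric circuit of size $O(s^2\log s)$, whose additional workspace returns to $|0\rangle$.*

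This time we give identifiers to the gates, and apply the gates in the order of their identifiers (Appendix B.4).

## 6. An Exponential Lower Bound

By Theorems 1 and 2(a), a superpolynomial lower bound under the usual symmetry of relational structures would also hold for unrestricted quantum circuits. For other groups, Theorem 4 makes unconditional bounds possible.

Let $\Omega=[m]\times\{0,1\}$, viewed as $m$ pairs. The *dual-rail parity* function $f_m$ accepts $x$ if each pair contains exactly one $1$ and the number of $i$ with $x_{(i,1)}=1$ is even. Let $\Delta_m$ be the group generated by the maps $(i,b)\mapsto(\pi(i),b)$ for $\pi\in S_m$, and by flipping an even number of pairs, where a flip exchanges the two wires of a pair. This is the familiar symmetry of parity: variables may be permuted, and any two may be negated.

**Theorem 7.** *We have $s(f_m)=O(m)$, whereas for all sufficiently large $m$,*

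$$2^{0.4m}\ \le\ s_{\Delta_m}(f_m)\ \le\ O(2^m).$$

The gadget of Cai et al. (1992) induces $\Delta_m$ using $2^{m-1}$ extra vertices. We show that every gadget for $\Delta_m$ is exponentially large. The difficulty is that a gadget, like the workspace of a quantum circuit, may have many automorphisms that fix all of $\Omega$.

Given a small gadget, we take an automorphism that flips two pairs and discard its action near one of them. We then rebuild it there without the second flip. This yields an automorphism that flips a single pair, a contradiction (Appendix C).

## 7. Conclusions, Discussion, and Outlook

Symmetric quantum circuits implement every symmetric unitary, and the extra cost is governed by a parameter that involves only permutation groups and graphs. The overhead is polynomial for relational structures and lattice translations. By Theorem 7, it can be exponential for other groups.

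Two gaps remain. The function $q$ in Theorem 4 is quasi-polynomial only because of the isomorphism search. It would be polynomial if graph isomorphism were in P, and we do not know whether the search can be avoided. We have also not determined the best exponents in Theorems 3 and 7. Finally, our frames use at least quadratic workspace, and it would be useful to know what can be achieved with less.

## A. Details on Frames

We write $y\mathrel{\oplus}=ab$ for a Toffoli gate with target $y$. A step performed for all values of an index is performed for them in the same layers. Each new layer consists either of gates on disjoint wires, or of threshold gates none of whose targets is a control in that layer. In both cases the gates commute. A circuit and its inverse have the same automorphisms.

### A.1. Proof of Theorem 1: Using a Frame

Let $C$ be a circuit of size $s(T)$ for $T$. Place it on fixed wires, with data wires $y_w$ for $w\in\Omega$. Write $x_u$ for the actual data wires. Let $R$ consist of the two layers

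$$y_w\mathrel{\oplus}=a_{u,w}\,x_u\quad(u,w\in\Omega),\qquad\text{then}\qquad x_u\mathrel{\oplus}=a_{u,w}\,y_w\quad(u,w\in\Omega).$$

For $\gamma\in\Gamma$, send $x_u$ to $x_{\gamma(u)}$, permute the frame wires as in Definition 2, and fix the wires of $C$. This preserves every layer of $F$, $R$ and $C$.

Write $F|0\rangle=\sum_z\alpha_z|z\rangle$, where the basis state $z$ encodes $\sigma_z\in\Gamma$. In branch $z$, the circuit $R$ maps $|\psi\rangle_x|0\rangle_y$ to $|0\rangle_x(P_{\sigma_z}|\psi\rangle)_y$.

If $T=U$, apply $F$, $R$, $C$ and $R^{-1}$ in this order. The wires of $C$ return to zero, and the remaining state is

$$\sum_z\alpha_z|z\rangle\otimes P_{\sigma_z}^{-1}UP_{\sigma_z}|\psi\rangle=F|0\rangle\otimes U|\psi\rangle .$$

Applying $F^{-1}$ completes a circuit of size $s(T)+2t+4n^2$.

If $T=f$, stop after $C$. The branches are orthogonal, and each outputs $f(P_{\sigma_z}x)=f(x)$ with probability at least $2/3$. ∎

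### A.2. Proof of Theorem 2: Building Frames

We first make the identifiers of Mernyei et al. (2022) error-free, using one round of amplitude amplification (Brassard et al., 2002).

**Lemma A.1.** *For a set $V$ of size $N$, there is a circuit of size $O(N^2\log 2N)$ with wires $r_{v,i}$, for $v\in V$ and $i\in[N]$, such that:*

1. *$\mathrm{Sym}(V)$ acts on the wires and preserves each layer, with $\pi$ sending $r_{v,i}$ to $r_{\pi(v),i}$.*
2. *On the all-zero input, every basis state of the output determines a bijection $\rho:V\to[N]$ with $r_{v,i}=1$ precisely when $\rho(v)=i$.*

*Proof.* For $N=1$, use a NOT gate. Otherwise, give each $v$ an identifier of $\ell=\lceil2\log_2N\rceil$ wires, and apply a Hadamard gate to each of them. The identifiers are distinct with some probability $p\ge1-\binom N2 2^{-\ell}>1/2$. Rotate a fixed coin wire so that it reads $1$ with probability $1/(4p)$. Call this preparation $A$, and let $|\phi\rangle=A|0\rangle$. Let $\Pi$ project onto distinct identifiers with coin value $1$, so that $\langle\phi|\Pi|\phi\rangle=1/4$.

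For each ordered pair $u\ne v$, copy both identifiers to private wires. Run the same comparator of size $O(\ell)$ on each pair, to compute a bit $c_{u,v}$ indicating that the identifier of $u$ is strictly smaller. The identifiers are distinct exactly when at least $\binom N2$ of these bits equal $1$, which one threshold gate tests. We obtain $I-2\Pi$ by computing the conjunction of this test with the coin, applying $Z$ to it, and uncomputing.

Similarly, we obtain $2|0\rangle\langle0|-I$ by computing the OR of the identifier and coin wires, applying $Z$, and uncomputing. Conjugation by $A$ gives $2|\phi\rangle\langle\phi|-I$. Now

$$(2|\phi\rangle\langle\phi|-I)(I-2\Pi)|\phi\rangle=2\Pi|\phi\rangle,$$

so after these two reflections the identifiers are distinct in every branch.

Recompute the bits $c_{u,v}$. Two threshold gates, with thresholds $i-1$ and $i$, set $r_{v,i}$ to $1$ when exactly $i-1$ of the bits $c_{u,v}$, $u\neq v$, equal $1$. Every step treats all elements of $V$ alike, which gives the first property. ∎

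*Proof of Theorem 2.* In each part, the group acts on the wires of Lemma A.1 through its action on $V$, and on $a_{u,w}$ through the first index only.

**(a)** Take $V=[m]$. For tuples $u,w$ in the same copy of $[m]^k$, let $a_{u,w}$ be the AND of $r_{u_1,w_1},\dots,r_{u_k,w_k}$. Leave all other $a_{u,w}$ at zero. These wires encode the coordinatewise action of $\rho\in S_m$.

**(b)** Take $V=\Gamma$, with $\Gamma$ acting by left multiplication. Let $a_{u,w}$ be the OR of the wires $r_{\tau,1}$ with $\tau(w)=u$, leaving it at zero if there are none. This layer is preserved, since $\tau(w)=u$ is equivalent to $(\gamma\tau)(w)=\gamma(u)$. In each branch exactly one $\tau$ has rank $1$, and the wires $a_{u,w}$ encode $\tau^{-1}\in\Gamma$.

**(c)** Take $V$ to be the vertex set of $X$, with $\mathrm{Aut}(X)$ acting on it. On fixed wires $e_{i,j}$, apply

$$e_{i,j}\mathrel{\oplus}=r_{u,i}\,r_{v,j}\qquad\text{for all edges }(u,v)\text{ and all }i,j\in[N],$$

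using a CNOT if the two controls coincide. For each colour and each $i$, compute on a fixed wire the OR of $r_{v,i}$ over the vertices $v$ of that colour. These layers are preserved by $\mathrm{Aut}(X)$ and contain $O(N^4)$ gates. The fixed wires now describe the relabelled graph $\rho(X)$.

Graph isomorphism is decidable in deterministic time $\exp((\log N)^{O(1)})$ (Babai, 2016; see Helfgott et al., 2017, for the corrected analysis). By the standard reductions, the same bound holds for finding an isomorphism between coloured directed graphs. Convert this algorithm to a Boolean circuit with $X$ hard-wired, and run it on fixed wires, using a fresh wire for each gate. It outputs an isomorphism $\kappa:\rho(X)\to X$ on fixed wires $b_{i,w}$, where $b_{i,w}=1$ precisely when $\kappa(i)=w$.

Finally, apply $a_{u,w}\mathrel{\oplus}=r_{u,i}\,b_{i,w}$ for all $u,w\in\Omega$ and $i\in[N]$. This layer is also preserved. The wires $a_{u,w}$ encode the restriction to $\Omega$ of $\kappa\circ\rho\in\mathrm{Aut}(X)$, which lies in $\Gamma(X)$. ∎

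## B. Proofs of the Complexity Results

### B.1. Proof of Theorem 3: Universality

We use oblivious amplitude amplification (Berry et al., 2014) in the following form. Suppose that the block of a unitary $B$ with all-zero workspace is $\sin(\theta)\,U$, where $U$ is unitary. Let $R_0=2|0\rangle\langle0|-I$ act on the workspace. Then the corresponding block of $(-BR_0B^\dagger R_0)^jB$ is $\sin((2j+1)\theta)\,U$.

Put $M=2^n$, $\theta=\pi/(4M+2)$ and $\lambda=M\sin\theta<1$. Let $x$ be the data register and $y$ a second register indexed by $\Omega$. Define $B$ as follows.

1. Apply a Hadamard gate to every wire of $y$.
2. Make negated copies of the wires of $x$ and $y$. For all $a,b\in\{0,1\}^\Omega$, use one AND gate to compute the indicator $e_{a,b}$ of $(x,y)=(a,b)$.
3. For each distinct matrix entry $z$ of $U$, compute on a fixed wire the OR of those $e_{a,b}$ with $\langle b|U|a\rangle=z$. Controlled on this wire, apply to a common fixed flag qubit a unitary with upper-left entry $\lambda z$.
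4. Uncompute the ORs, the indicators and the negated copies.
5. Swap $x_u$ with $y_u$ for every $u$, using three layers of CNOTs. Apply a Hadamard gate to every wire of $y$.

Let $\gamma\in\Gamma$ permute both registers and their negated copies, and send $e_{a,b}$ to $e_{P_\gamma a,P_\gamma b}$. This preserves every layer, because $U$ commutes with $P_\gamma$.

The circuit $B$ has size $O(M^2)$. Each Hadamard layer contributes a factor $M^{-1/2}$, so its all-zero block is $\lambda U/M=\sin(\theta)\,U$. The reflection $R_0$ is built symmetrically as in Lemma A.1. Taking $j=M$, which is even, gives a circuit of size $O(M^3)$ whose all-zero block is $U$. Since $U$ is unitary, the workspace returns to zero. ∎

### B.2. Proof of Theorem 4: The Characterization

**Lemma B.1.** *A $\Gamma$-symmetric circuit of size $s$ for $T$ yields a gadget $X$ with at most $n+1+2s$ vertices and $\Gamma\le\Gamma(X)\le\mathrm{Stab}(T)$.*

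*Proof.* Regard the wire of a single-qubit gate as its target. Call a workspace wire *idle* if it is neither the output nor the target of any gate. Idle wires always hold zero. Deleting them from all control sets therefore changes neither the computation nor the commutation within layers. At most $n+1+s$ wires remain.

Let $X$ have a vertex for each remaining wire and for each gate. Colour each wire as data, output or other. Colour each gate by its layer together with its matrix or threshold. Draw edges from controls to gates, and from gates to targets.

Circuit automorphisms preserve the set of idle wires, so they induce automorphisms of $X$. Hence $\Gamma\le\Gamma(X)$.

Conversely, an automorphism of $X$ gives a wire permutation that permutes the commuting gates within each layer. This permutation commutes with the whole circuit, preserves the all-zero workspace state and fixes the output. Its restriction to $\Omega$ therefore commutes with the implemented unitary, or preserves all acceptance probabilities. In either case it lies in $\mathrm{Stab}(T)$. ∎

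*Proof of Theorem 4.* A symmetric circuit for $T$ exists by Theorems 1 and 2(b). Lemma B.1 then gives $g\le n+1+2s_\Gamma(T)$, and $s(T)\le s_\Gamma(T)$ holds by definition.

For the upper bound, take a gadget $X$ attaining $g$. The task is $\Gamma(X)$-symmetric, so Theorems 1 and 2(c) give a $\Gamma(X)$-symmetric circuit of size $s(T)+q(g)$. Here we absorb $4n^2\le4g^2$ into $q$. This circuit is also $\Gamma$-symmetric. ∎

### B.3. Proof of Theorem 5: Permutation Symmetry

We use the sequential Schur transform (Bacon et al., 2006; Kirby & Strauch, 2018), with one-hot registers so that the exact gate count is easy to read off.

**Lemma B.2.** *Every $S_n$-symmetric unitary $U$ on $n$ qubits has $s(U)=O(n^3)$.*

*Proof.* Coupling the qubits one at a time gives an orthonormal basis $|\delta,\mu\rangle$. Here $\delta\in\{\pm\frac12\}^n$ has nonnegative partial sums and total $j$, and $\mu\in\{-j,-j+1,\dots,j\}$. For $A\in SU(2)$, the operator $A^{\otimes n}$ preserves $\delta$ and acts on $\mu$ by the spin-$j$ representation. By Schur–Weyl duality, $U$ is a linear combination of such operators. It therefore preserves $\delta$ and acts on $\mu$ by a unitary $U_j$ that depends only on $j$.

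Store $j$ and $\mu$ in one-hot registers of $O(n)$ wires, both initially representing zero. Read each data qubit as a value $\pm\frac12$, and process the qubits in turn:

1. Add the value of the qubit to $\mu$, by controlled cyclic shifts costing $O(n)$ gates.
2. For each pair $(j,\mu)$, controlled on its two wires, apply to the qubit the $2\times2$ Clebsch–Gordan matrix that expresses the states $|j,\mu\mp\frac12\rangle|\pm\frac12\rangle$ in the basis $|j\pm\frac12,\mu\rangle$. If only one state exists on each side, complete the map to a unitary arbitrarily. This costs $O(n^2)$ gates.
3. The qubit now holds the next entry of $\delta$. Add it to $j$, at cost $O(n)$.

In $O(n^3)$ gates, this maps $|\delta,\mu\rangle$ to $|\delta\rangle|j\rangle|\mu\rangle$.

Each $U_j$ is a product of $O(n^2)$ two-level unitaries. On a one-hot register these are two-qubit gates, and controlling them on $j$ makes them three-qubit gates. Applying all the $U_j$ thus costs $O(n^3)$. Undoing the transform completes the circuit. ∎

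*Proof of Theorem 5.* The upper bound follows from Lemma B.2 and Theorems 1 and 2(a).

By Schur–Weyl duality, the symmetric unitaries form the group $\prod_jU(2j+1)$, where $j=n/2,n/2-1,\dots$ and $j\ge0$. Its real dimension is $\sum_j(2j+1)^2=\binom{n+3}3$.

Circuits of size at most $s$ have countably many layouts. For each layout, the all-zero workspace block is a smooth function of at most $s$ elements of $U(2)$. The unitaries implementable in size $s$ hence form a set of Hausdorff dimension at most $4s$. This set has Haar measure zero when $4s<\binom{n+3}3$. ∎

### B.4. Proof of Theorem 6: Extended Gate Sets

Automorphisms preserve the matrix of each gate, and the gates of a layer commute. We may therefore split each layer into one layer of standard gates and one layer for each distinct extended matrix. Consider a layer $\mathcal L$ consisting of $t$ copies of a matrix $W$ of arity $d\le k$.

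Apply Lemma A.1 with $V=\mathcal L$, giving wires $r_{h,i}$. For each gate $h\in\mathcal L$, apply it again on private workspace, with $V$ the set of wires of $h$, giving wires $r^h_{w,j}$. Run these $t$ copies in parallel. Every automorphism of the original circuit extends to the new wires, since it permutes $\mathcal L$ and maps the wires of each gate bijectively to those of its image.

Take fixed wires $y_1,\dots,y_d$. For $i=1,\dots,t$ in turn, apply the two layers

$$y_j\mathrel{\oplus}=r_{h,i}\,r^h_{w,j}\,w,\qquad\text{then}\qquad w\mathrel{\oplus}=r_{h,i}\,r^h_{w,j}\,y_j,$$

each ranging over $h\in\mathcal L$, the wires $w$ of $h$, and $j\in[d]$. Next apply a standard decomposition of $W$ to $y_1,\dots,y_d$, and undo the two layers. All these layers are preserved by the extended automorphisms.

In each branch, round $i$ applies the gate of rank $i$. The order of its wires is irrelevant because $W$ is permutation-symmetric. The order of the rounds is irrelevant because the gates commute. All branches thus apply the same unitary, and the ranking circuits can be undone exactly. The cost is $O(t^2\log2t)$, and summing over the layers proves the theorem. ∎

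## C. Proof of Theorem 7: The Lower Bound

We rely on two published results.

**Fact 1** (Jordan–Liebeck; Dixon & Mortimer, 1996, Theorem 5.2B). Let $m$ be sufficiently large and $1\le r\le m/4$. If $H\le S_m$ has index less than $\binom mr$, then there is a set $D\subseteq[m]$ with $|D|<r$ such that
$$\mathrm{Alt}([m]\setminus D)\le H\le\mathrm{Sym}(D)\times\mathrm{Sym}([m]\setminus D).$$

**Fact 2** (Unaffected Stabilizer Theorem; Babai, 2016, Theorem 1.3.1(a)). Let $H$ be a permutation group on $N$ points, and let $\psi:H\to A_d$ be a surjective homomorphism with $d>\max\{8,2+\log_2N\}$. Call a point $x$ *unaffected* if $\psi(H_x)=A_d$. Then $\psi$ maps the pointwise stabilizer of all unaffected points onto $A_d$.

Babai's proof of Fact 2 uses the classification of finite simple groups. The main step of our argument is the following lemma.

**Lemma C.1.** *For sufficiently large $m$, every gadget with induced group $\Delta_m$ has at least $\binom m{\lfloor m/12\rfloor}$ vertices.*

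*Proof of Theorem 7 given Lemma C.1.* An ordinary circuit computes the XOR of each pair and the parity of the wires $(i,1)$, and then combines these bits. This takes $O(m)$ gates. A symmetric circuit makes negated copies of the inputs, uses one AND gate for each of the $2^{m-1}$ accepted strings, and takes their OR.

For $m\ge3$, two input positions form a pair exactly when no accepted string has a $1$ in both. Every element of $\mathrm{Stab}(f_m)$ therefore permutes the pairs, and it must flip an even number of them. Hence $\mathrm{Stab}(f_m)=\Delta_m$. Lemmas B.1 and C.1 give

$$2m+1+2s_{\Delta_m}(f_m)\ \ge\ \binom m{\lfloor m/12\rfloor}=2^{(H_2(1/12)-o(1))m},$$

where $H_2$ is the binary entropy and $H_2(1/12)=0.413\ldots$ ∎

It remains to prove Lemma C.1. We assign supports to vertices, find automorphisms with local effect (Lemma C.2), and use them to extend partial automorphisms (Lemma C.3).

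### C.1. Supports and Local Automorphisms

Put $k=\lfloor m/12\rfloor-1$. Suppose for contradiction that a gadget $X$ has $\Gamma(X)=\Delta_m$ and a vertex set $V$ of size $N<\binom m{k+1}$. In particular, $\log_2N<0.42m$.

Let $G=\mathrm{Aut}(X)$. Each $g\in G$ induces a permutation $\bar g$ of the pairs. The map $g\mapsto\bar g$ is onto $S_m$, and we write $K$ for its kernel.

For $x\in V$, the image of the stabilizer $G_x$ has index at most $N$ in $S_m$. Fact 1 provides a set of size at most $k$, which we call $\mathrm{supp}(x)$. It is unique, since its complement is the only orbit of that image with more than $m/2$ elements. Consequently,

$$\mathrm{supp}(gx)=\bar g(\mathrm{supp}(x))\qquad(g\in G).$$

In particular, $K$ preserves supports. The support of $(i,b)\in\Omega$ is $\{i\}$.

**Lemma C.2.** *Let $C\subseteq[m]$ with $|C|\ge5$. Every element of $\mathrm{Alt}(C)$ equals $\bar g$ for some $g\in G$ that fixes all vertices whose supports avoid $C$.*

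*Proof.* For $A\subseteq[m]$, let $G[A]=\{g\in G:\bar g\in\mathrm{Alt}(A)\}$, where $\mathrm{Alt}(A)$ fixes every point outside $A$.

Take a vertex $x$ whose support avoids $C$, and put $A=[m]\setminus\mathrm{supp}(x)$. Then $C\subseteq A$ and $|A|>11m/12$, so Fact 2 applies to $G[A]\to\mathrm{Alt}(A)$. The vertex $x$ is unaffected, by the definition of its support. The unaffected vertices form a $G[A]$-invariant set, so their pointwise stabilizer is normal in $G[A]$. Its intersection with $G[C]$ is a normal subgroup $N_x$ of $G[C]$ that fixes $x$ and maps onto $\mathrm{Alt}(C)$.

If two normal subgroups of $G[C]$ map onto $\mathrm{Alt}(C)$, then so does their intersection: it contains their commutator, and $\mathrm{Alt}(C)$ is perfect. Hence the intersection of all the $N_x$ maps onto $\mathrm{Alt}(C)$. ∎

Partition $[m]$ into a remainder $Q$, with $1\le|Q|\le3$, and a set $\mathcal B$ of blocks of size three. Then $|\mathcal B|-1\ge m/3-2\ge4k$. Let $\beta(x)\subseteq\mathcal B$ be the set of blocks that meet $\mathrm{supp}(x)$, so that $|\beta(x)|\le k$.

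Any two blocks $a,b$ are exchanged by an even permutation of their union, of the form $(1\,4\,2\,5)(3\,6)$. Lemma C.2 therefore gives an element $w_{ab}\in G$ such that:

- $w_{ab}$ fixes every $x$ with $a,b\notin\beta(x)$;
- $\beta(w_{ab}x)$ is obtained from $\beta(x)$ by exchanging $a$ and $b$.

### C.2. Extending Partial Automorphisms

Let $\Omega_0=([m]\setminus Q)\times\{0,1\}$. For $S\subseteq\mathcal B$, let $V_S=\{x\in V:\beta(x)\subseteq S\}$. Define $L(S)$ as the set of permutations $h$ of $V_S$ such that:

- (i) for all $x,y\in V_S$, some $g\in K$ satisfies $h(x)=gx$ and $h(y)=gy$;
- (ii) $h$ fixes every point of $\Omega_0\cap V_S$.

This is a group. Its elements preserve $\beta$, so they restrict to elements of $L(S')$ for every $S'\subseteq S$. For $J\subseteq S$, let $L_J(S)$ be the subgroup that fixes every $x$ with $J\not\subseteq\beta(x)$. Thus $L_\emptyset(S)=L(S)$, and $L_{J'}(S)\le L_J(S)$ whenever $J\subseteq J'$.

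**Lemma C.3.** *Let $J\subseteq S\subseteq\mathcal B$ and $b\in\mathcal B\setminus S$, with $|S|+|J|\ge4k$. Every element of $L_J(S)$ extends to an element of $L_J(S\cup\{b\})$.*

*Proof.* We use downward induction on $|J|$, for all $S$ and $b$ at once. If $|J|>k$, then $L_J(S)$ contains only the identity, which extends.

Let $|J|\le k$, so that $|S\setminus J|\ge4k-2|J|\ge2k$. Put $a_0=b$, choose distinct $a_1,\dots,a_{2k}\in S\setminus J$, and let

$$S_i=(S\cup\{b\})\setminus\{a_i\}\qquad(0\le i\le2k).$$

Then $S_0=S$. Starting from the given element $h_0\in L_J(S_0)$, we construct elements $h_i\in L_J(S_i)$ that agree wherever their domains overlap. Suppose that $h_0,\dots,h_{i-1}$ have been constructed.

*A first candidate.* Let $w=w_{a_0a_i}$ and $h=wh_0w^{-1}$. The element $w$ maps $V_{S_0}$ onto $V_{S_i}$, normalizes $K$ and preserves $\Omega_0$. Moreover, $a_0,a_i\notin J$. Hence $h\in L_J(S_i)$. Since $w$ fixes $V_{S_0\cap S_i}$ pointwise and $h_0$ preserves that set, $h$ agrees with $h_0$ on it.

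*Correcting the candidate.* Suppose that $1\le l<i$ and that $h$ agrees with $h_0,\dots,h_{l-1}$ on the respective overlaps. Consider

$$e=h^{-1}h_l\ \text{ on }V_{S_i\cap S_l},\qquad J'=J\cup\{a_0,\dots,a_{l-1}\}\subseteq S_i\cap S_l .$$

Let $x\in V_{S_i\cap S_l}$. If $J\not\subseteq\beta(x)$, then both $h$ and $h_l$ fix $x$. If $a_t\notin\beta(x)$ for some $t<l$, then $x\in V_{S_t}$ and $h(x)=h_t(x)=h_l(x)$. It follows that $e\in L_{J'}(S_i\cap S_l)$.

We have $|J'|>|J|$ and

$$|S_i\cap S_l|+|J'|=|S|-1+|J|+l\ge4k.$$

Since $S_i=(S_i\cap S_l)\cup\{a_l\}$, the induction hypothesis extends $e$ to some $\tilde e\in L_{J'}(S_i)$. Replace $h$ by $h\tilde e\in L_J(S_i)$. The new $h$ agrees with $h_l$ on their overlap. It still agrees with $h_t$ for each $t<l$, because $\tilde e$ fixes every $x$ with $a_t\notin\beta(x)$. After treating $l=1,\dots,i-1$, set $h_i=h$.

*Gluing.* For $x,y\in V_{S\cup\{b\}}$, the set $\beta(x)\cup\beta(y)$ has at most $2k$ elements, so it omits one of $a_0,\dots,a_{2k}$. Any two vertices therefore lie in a common domain $V_{S_i}$. The union of the $h_i$ is thus a well-defined map from $V_{S\cup\{b\}}$ to itself that satisfies (i), and (i) makes it a permutation. It inherits (ii) and the condition on $J$ from the $h_i$, and it extends $h_0$. ∎

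### C.3. Flipping a Single Pair

*Proof of Lemma C.1.* Choose $i\in Q$, a block $b\in\mathcal B$ and an index $i'\in b$. Since $\Gamma(X)=\Delta_m$, some $g\in K$ acts on $\Omega$ by flipping exactly the pairs $i$ and $i'$.

Let $S=\mathcal B\setminus\{b\}$, so that $|S|\ge4k$. The pair $i'$ lies outside $V_S$, so the restriction of $g$ to $V_S$ belongs to $L(S)$. By Lemma C.3 with $J=\emptyset$, it extends to some $h\in L(\mathcal B)$.

The domain of $h$ is all of $V$. By (i), $h$ preserves colours, edges and non-edges, so $h\in\mathrm{Aut}(X)$. By (ii), it fixes $\Omega_0$ pointwise. On $Q\times\{0,1\}\subseteq V_S$ it agrees with $g$. Hence $h$ acts on $\Omega$ by flipping only the pair $i$, which contradicts $\Gamma(X)=\Delta_m$. ∎
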